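# Easy Targets for Every Consistent Learner

Claude

*Autonomous unpublished manuscript*

**Abstract**

With random counterexamples, a well-chosen learner identifies any of $n$ concepts in an expected $\log_2 n$ proper equivalence queries, but a learner that is merely consistent may need $\Omega(n)$ queries on some targets. We ask whether all targets can be hard in this sense. They cannot: every finite concept space, under every example distribution, has a target that every consistent learner identifies in an expected $O(\log^2 n/\log\log n)$ queries, and this bound is tight. In terms of the Littlestone dimension $d$ the tight bound is $\Theta(d^2)$. If the VC-dimension is $v$, the bound is $O(dv\log 2d)$, and it is $\Theta(dv)$ once $v$ exceeds a fixed power of $\log d$.

**Keywords:** Proper Equivalence Query, Random Counterexample, Consistent Learner, Littlestone Dimension

## 1. Introduction

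In the game studied by Angluin and Dohrn (2017), a *teacher* holds a *target* row of a known boolean matrix, the *concept space*. A *learner* proposes rows. Each wrong proposal is answered with a *counterexample*, a column drawn from a fixed distribution $\pi$ conditioned on the proposal and the target disagreeing there. Their Max-Min algorithm finds any of $n$ rows in at most an expected $\log_2 n$ queries.

A learner is *consistent* if it never proposes a row that a counterexample has already ruled out. Many algorithms promise nothing more, for instance those that pass their counterexamples to a constraint solver. Let $L(t)$ be the expected number of counterexamples that the slowest consistent learner receives when the target is $t$.

Two examples from Angluin and Dohrn show how much $L(t)$ can vary. In the identity matrix with uniform $\pi$, each counterexample reveals the target with probability $\frac12$, so $L(t)\le 2$ for all $t$. Now append a row of zeros. When that row is the target, each counterexample eliminates only the row proposed, and a consistent learner may try all the others first. However, the other rows remain easy. Can one keep adding rows until *every* target is hard? Against an adversarial teacher the identity matrix already has this property.

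We show that random counterexamples always leave an easy target, and we determine how easy it is. Let $L_{\min}=\min_t L(t)$. Its largest possible value, over concept spaces and distributions, is as follows.

| Restriction on the concept space | Worst-case $L_{\min}$ |
|---|---|
| at most $n$ rows | $\Theta(\log^2 n/\log\log n)$ |
| Littlestone dimension at most $d$ | $\Theta(d^2)$ |
| also VC-dimension at most $v$, with $\log^{68}d\le v\le d$ | $\Theta(dv)$ |

For smaller $v$ our bounds differ by a factor $O(\log d)$.

The idea of the upper bound is that a slow learner must propose rows that differ from the target in many nearly disjoint ways. If this were possible at every row, we could walk from row to row forever, making a fresh random choice at each step, and the current row would remember many recent choices. The Littlestone dimension limits how many it can remember. The difficulty is that the steps have very different sizes and may erase one another.

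Section 2 reviews related work. Section 3 gives definitions and two lower bounds, Section 4 analyzes queries at one distance from the target, and Section 5 constructs the walk and proves the upper bound. Section 6 gives two consequences, and Section 7 concludes.

## 2. Related work

Work on random counterexamples has mainly sought a good learner for all targets. Bhatia (2021) gave simpler $O(\log n)$ algorithms, one of which finds a random target by sampling from the posterior. Chase et al. (2024) obtained the bound $2d$, and Braverman et al. (2026) extended the $O(d)$ bound to symmetric teachers. Kumar et al. (2021) compared worst-case, random and best-case counterexamples. For arbitrary consistent learners, Bhatia showed that $O(\epsilon^{-1}\log n)$ queries give error $\epsilon$. We know of no earlier sublinear bound on $L_{\min}$ valid for all distributions.

If the teacher is adversarial, the analogue of $L(t)$ is the combinatorial eluder dimension with base function $t$ (Li et al., 2022). If the teacher instead selects helpful examples, it is the teaching dimension of $t$ (Goldman and Kearns, 1995). The easiest concept to teach is the basis of recursive teaching (Zilles et al., 2011). It needs at most $d$ examples, and also $O(v^2)$ examples (Hu et al., 2017). Our lower bound shows that neither estimate holds for $L_{\min}$.

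Several of our tools are borrowed. Lemma 4 is a form of the regret bound of Ben-David et al. (2009). Lemma 9 uses the double sampling of Vapnik and Chervonenkis (1971). Its comparison of adaptive and independent samples is in the spirit of smoothed online learning (Haghtalab et al., 2021; Block et al., 2024). Lemma 13 uses the symmetry between a target and a hypothesis with the same distribution, as do Bhatia (2021) and Braverman et al. (2026).

## 3. Preliminaries

### 3.1. Definitions and notation

A concept space $C$ has $n\ge2$ distinct rows and finitely many columns, and $\pi$ is positive on every column. We identify a row with its set of ones, and write $\Delta(h,t)$ for the set of columns where $h$ and $t$ differ. Duplicate columns are allowed, since merging them changes nothing below. We write $\log$ for $\log_2$, and $c$ for a positive absolute constant that may change from line to line.

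**Definition 1** *Run a consistent learner, possibly randomized, until it proposes the target $t$, and let $N$ be the number of counterexamples it receives. Define $L(t)=\sup\mathbb E[N]$ and $L_Q(t)=\sup\mathbb E[\min(N,Q)]$, with suprema over all consistent learners.*

The supremum is taken separately for each $t$, so the learner may be tailored to the target.

**Lemma 2** *If $Q$ is a positive integer and $L_Q(t)\le Q/2$, then $L(t)\le 2L_Q(t)$.*

**Proof** By Markov's inequality, $\mathbb P[N\ge Q]\le\frac12$. The continuation of a consistent learner after any history is again a consistent learner. Hence $L(t)\le L_Q(t)+L(t)/2$, and $L(t)$ is finite. ■

**Definition 3** *The **VC-dimension** $v$ is the largest size of a set of columns on which the rows show every pattern. The **Littlestone dimension** $d$ is the largest depth of a complete binary decision tree on the columns in which every branch is followed by some row. The largest number of patterns on at most $s$ columns is denoted $\Gamma(s)$.*

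We have $1\le v\le d\le\log n$, and $d$ is at most the mistake bound of any deterministic online predictor (Littlestone, 1988). We use three further published results.

- **Growth** (Sauer, 1972). $\Gamma(s)\le\sum_{i\le v}\binom si\le(e(1+s/w))^w$ for every integer $w\ge v$.
- **Packing** (Haussler, 1995). For any distribution $P$ on columns and $0<\epsilon\le1$, a set of rows with pairwise $P(\Delta(h,h'))\ge\epsilon$ has at most $e(v+1)(2e/\epsilon)^v$ members.
- **Experts** (Ben-David et al., 2009). For each set $I$ of at most $d$ positive integers there is a predictor whose $j$th prediction depends only on the columns $x_1,\dots,x_j$ and on $I\cap\{1,\dots,j\}$. For every row $h$ and every sequence of columns, one of these predictors outputs $h(x_j)$ for all $j$.

**Lemma 4** *Let $(x_j,y_j)_{j\le N}$ be a random sequence of labeled columns with $\mathbb E[N]<\infty$. Suppose $y_j$ is a fair coin given $N\ge j$, the earlier pairs and $x_j$. Let $M$ be the least number of pairs with which any row disagrees. Then $\mathbb E[N]\le3\,\mathbb E[M]+40d$.*

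**Proof** Extend the sequence forever with a fixed column and fresh coins. The number $M_{I,j}$ of mistakes of expert $I$ in $j$ rounds is binomial with parameters $j$ and $\frac12$. Let $Y=\sup_{I,j}(3j/8-M_{I,j})$. Since $\mathbb E[e^{(3j/8-M_{I,j})/2}]\le e^{-j/32}$,

$$\mathbb E[e^{Y/2}]\le\sum_{i\le d}\sum_{j\ge0}\binom ji e^{-j/32}\le33\sum_{i\le d}32^i\le33^{d+1}.$$

By Jensen's inequality, $\mathbb E[Y]\le14d$. The result follows from $M\ge3N/8-Y$. ■

### 3.2. The elimination graph is not enough

In the elimination graph of Angluin and Dohrn, $E(h,t)$ is the expected fraction of rows eliminated by querying $h$ when the target is $t$. Let $\sigma(h)$ be the average of $\pi(\Delta(h,h'))$ over all rows $h'$. Comparing $h$ and $t$ column by column gives

$$E(h,t)=\frac12+\frac{\sigma(t)-\sigma(h)}{2\pi(\Delta(h,t))}.$$

Call $t$ a *sink* if $E(h,t)\ge\frac12$ for every $h\ne t$. The sinks are the maximizers of $\sigma$. Every first query is informative about a sink, so sinks are the obvious candidates for easy targets.

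**Theorem 5** *For every odd $n\ge3$ there is a concept space of VC-dimension 1 and a distribution for which every sink has $L(t)\ge(n-1)/4$.*

**Proof** Take rows $0,\dots,2r$ and columns $1,\dots,2r$. Let row $i$ be $\{1,\dots,i\}$, and let $\pi(x)$ be proportional to $2^{\min(x,2r+1-x)}$. Then $\sigma$ strictly decreases up to row $r$ and is symmetric about it, so the sinks are the two end rows. For target $0$, query row $r$ and thereafter the largest consistent row. From row $i$ the next query is $x-1$, where $x\le i$ has probability proportional to $2^x$. The index drops by less than 2 in expectation, so at least $r/2$ queries are expected. The other end is symmetric. ■

### 3.3. A lower bound

The next space has two kinds of rows. A *hub* is hard because many rows leave it in disjoint directions. A *leaf* is hard because the hubs near it take a long time to eliminate.

**Definition 6** *Fix positive integers $K,J,r$. Let $N=KJr$ and $\theta=1/(8Nr)$. An **address** is a sequence of at most $K$ pairs $(s,e)\in\{0,1\}^J\times\{1,\dots,N\}$. Each address $a$ of length $i<K$ has its own columns:*

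- *blocks $B_{a,1},\dots,B_{a,J}$, each with $\theta^{-2}$ columns of weight $\theta^{2i+2}$;*
- *for each pair $(s,e)$, one column $g_{a,s,e}$ of weight $\theta^{2i+1}$.*

*Let $\pi$ be proportional to weight. Starting from $P(\varnothing)=\varnothing$, define*

$$P(a;s)=P(a)\cup\bigcup_{j:s_j=1}B_{a,j},\qquad P(a\cdot(s,e))=P(a;s)\cup\{g_{a,s,e}\}.$$

*The **leaves** are the rows $P(a)$ with $a$ of length $K$. The **hubs** are the rows $P(a;s)\mathbin\triangle z$, where $a$ is shorter and $z$ is a set of at most $r$ columns from the blocks of $a$.*

**Theorem 7** *Every row of this space has $L(t)\ge KJr/2$. If $J=1$, the space has VC-dimension less than $8r$ and Littlestone dimension at most $80K+3r$. If $K=r\ge2$ and $J=\lceil\log r\rceil$, it has $2^{O(r\log r)}$ rows.*

**Proof** Suppose $t=P(a;s)\mathbin\triangle z$ is a hub. For $e=1,\dots,N$, query a leaf whose address extends $a\cdot(s,e)$. Outside $z$, the differences between these leaves and $t$ are pairwise disjoint, and the $e$th contains $g_{a,s,e}$. Each counterexample falls in $z$ with probability at most $r\theta$. So with probability at least $7/8$, all $N$ queries are consistent.

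Suppose $t$ is a leaf. Take the proper prefixes $a$ of its address in increasing order. Let $i$ be the length of $a$ and $(s,e)$ the next pair. For each $j\le J$, let $s'$ be $s$ with bit $j$ flipped, and run a phase of $r$ queries. Each query is $P(a;s')\mathbin\triangle z$, where $z$ holds the counterexamples of the current phase.

As long as every counterexample falls in the block $B_{a,j}$ of its phase, these queries are consistent hubs. Such a query differs from $t$ on $B_{a,j}\setminus z$, of weight at least $\theta^{2i}/2$, and on $t\setminus P(a;s)$, of weight at most

$$\theta^{2i+1}+(J+1)\sum_{i'>i}\theta^{2i'}\le2\theta^{2i+1}.$$

Thus all $N$ queries go as planned with probability at least $1-4N\theta\ge\frac12$.

Now let $J=1$. The sets $P(a)$ and $P(a;s)$ are paths from the root in a tree of depth at most $2K$ whose edges are blocks and single columns. These paths have VC-dimension 1. They have Littlestone dimension at most $2K$, as one sees by predicting 1 exactly on the path down to the deepest positive column seen.

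Every row differs from a path in at most $r$ columns. Hence $\Gamma(8r)\le(8r+1)(8e)^r<2^{8r}$. Applying Lemma 4 to the class of paths, with the labeled columns along a random branch of a tree as in Definition 3, bounds the depth of that tree by $3r+80K$.

Finally, the number of rows is at most $2(2^JN)^K2^J(J\theta^{-2}+1)^r$, which gives the last claim. ■

## 4. Queries at one scale

In this section we fix a target $t$, a consistent learner stopped after $Q\ge2$ counterexamples, and an integer $k\ge0$. Let $\rho_k=2^{-k}$ and $\nu=\pi/\rho_k$.

**Definition 8** *A row $h$ has **scale** $k$ if $\frac12<\nu(\Delta(h,t))\le1$. For a distribution $p$ on such rows, let $f_p(x)=\mathbb P_{h\sim p}[x\in\Delta(h,t)]$. The **width** of $p$ is*

$$W(p)=\Big(\int f_p^{3/2}\,d\nu\Big)^{-2}.$$

For example, the uniform distribution on $D$ rows with disjoint differences of measure 1 has width $D$.

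Let $q$ be the expected number of queries of scale $k$, and assume $q>0$. For the rest of the section, $p(h)=\mathbb P[h\text{ is queried}]/q$ for $h$ of scale $k$. Define

$$Z=\{x:qf_p(x)\ge1\},\qquad \operatorname{dist}(h,h')=\nu(\Delta(h,h')\cap Z).$$

Note that $\nu(Z)\le q\le Q$. For a set $H$ of rows of scale $k$, let $N_H$ count the queries in $H$. Let $g_H(x)$ count the queries $h\in H$ with $x\in\Delta(h,t)\cap Z$.

A row that overlaps many earlier queries has probably been eliminated. The next lemma makes this quantitative.

**Lemma 9** *Let $w,\ell,\lambda,1/\delta$ be positive integers with $\ell\ge2^{12}$, $\lambda\delta\le w/\ell$, and*

$$\Gamma(s)\le(\ell(1+s/w))^w\quad\text{for all }s.\tag{1}$$

*Suppose each row of $H$ is within distance $\delta$ of a row of $\mathcal N\subseteq H$. Then*

$$\mathbb E\int\min(g_H,\lambda)^2\,d\nu\le cy\,\mathbb E[N_H],\qquad\text{where }y=\log|\mathcal N|+\log Q+w\frac{\log(\ell/\delta)}{\log\ell}.$$

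**Proof** Let $A_1,A_2,\dots$ be the sets $\Delta(h,t)\cap Z$ for the successive queries in $H$, and let $x_1,x_2,\dots$ be their counterexamples. These columns are distinct by consistency. Let $G_i$ consist of the columns of $A_i$ that lie in fewer than $\lambda$ earlier sets. Then $\min(g_H,\lambda)=\sum_i1_{G_i}$.

Call $x_i$ *marked* if $x_i\in G_i$. Given the history and the $i$th query, each $x\in G_i$ is drawn with probability between $\nu(x)$ and $2\nu(x)$. Until the last paragraph we condition on $N_H\ge1$, an event decided before $x_1$ is drawn.

We first claim that for every set $S$ of columns,

$$\mathbb P[\text{all of }S\text{ is marked}]\le\prod_{x\in S}2\lambda\nu(x).\tag{2}$$

Give $x$ a budget $r_x$, initially $2\lambda\nu(x)$, and reduce it by $e_x=2\nu(x)1_{G_i}(x)$ at step $i$. Budgets remain nonnegative. After a step, the product of the budgets of the unmarked columns of $S$ has conditional expectation at most

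$$\prod_x(r_x-e_x)+\sum_xe_x\prod_{x'\ne x}(r_{x'}-e_{x'})\le\prod_xr_x.$$

The product is therefore a nonnegative supermartingale. It equals 1 when all of $S$ is marked, which proves (2).

Next fix $A'=\Delta(h',t)\cap Z$ with $h'\in\mathcal N$. A *remainder* is a set $A'\setminus\Delta(h,t)$, with $h\in H$, of $\nu$-measure at most $\delta$. For an integer $b\ge w$, let $\tau$ be the $\nu^b$-measure of the ordered $b$-tuples that lie in some remainder.

Draw $b+b/\delta$ independent points, giving mass $\nu(x)$ to each $x\in A'$ and the remaining mass to a dummy point. By Markov's inequality, with probability at least $\tau/2$ some remainder contains the first $b$ points and at most $3b$ points in all. For any sample, at most $\Gamma(2b/\delta)\,2^{3b}$ sets of $b$ positions have this property. By exchangeability,

$$\frac\tau2\le\frac{\Gamma(2b/\delta)\,8^b}{\binom{b+b/\delta}b}\le\Gamma(2b/\delta)\,b!\,(8\delta/b)^b.$$

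By (1), $\Gamma(2b/\delta)\le(3\ell/\delta)^we^b$. By (2), some remainder contains $b$ marked columns with probability at most

$$\frac{(2\lambda)^b\tau}{b!}\le2(3\ell/\delta)^w(16e/\ell)^b\le2(3\ell/\delta)^w\ell^{-b/2}.$$

Choose $b=O(y)$ so that this is at most $1/(2Q^2|\mathcal N|)$.

Let $M_j$ count the marked columns in $A'$ after $j$ steps. The process $2^{-M_j}\exp(\frac12\sum_{i\le j}\nu(G_i\cap A'))$ is a supermartingale starting at 1. It ever exceeds $2Q^2|\mathcal N|$ with probability at most $1/(2Q^2|\mathcal N|)$.

With probability at least $1-Q^{-2}$, neither bad event occurs for any $h'$. In that case take the $j$th query and an $h'$ within distance $\delta$ of it. By consistency, the earlier marked columns in $A'$ all lie in the remainder $A'\setminus A_j$, so there are fewer than $b$ of them. Since $\nu(A_j\setminus A')\le\delta$,

$$\sum_{i<j}\nu(G_i\cap G_j)\le\lambda\delta+\sum_{i<j}\nu(G_i\cap A')\le\lambda\delta+2b+2\ln(2Q^2|\mathcal N|)=O(y).$$

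Summing over $j$ bounds the integral by $cyN_H$.

The integral never exceeds $Q^2$. The bad events therefore contribute at most $\mathbb P[N_H\ge1]\le\mathbb E[N_H]$ to its expectation. ■

**Corollary 10** *For an absolute constant $c_0$ and $\kappa=c_0v\log Q$, we have $\mathbb E\int g_H^2\,d\nu\le\kappa q$ for every $H$, and $W(p)\ge q/\kappa$.*

**Proof** It suffices to let $H$ contain all rows of scale $k$. Apply Lemma 9 with $w=v$, $\ell=2^{12}$, $\lambda=Q$ and $\delta=1/(\ell Q)$. The packing bound, for $\pi$ conditioned on $Z$, provides $\mathcal N$ with $\log|\mathcal N|=O(v\log Q)$. (If $Z$ is empty, then $g_H=0$.) This proves the first claim.

The function $qf_p$ equals $\mathbb E[g_H]$ on $Z$ and is below 1 elsewhere. Hence $\int(qf_p)^2d\nu\le\kappa q$, after enlarging $c_0$. By the Cauchy–Schwarz inequality, $1/W(p)\le\int f_p\,d\nu\int f_p^2\,d\nu\le\kappa/q$. ■

For tight bounds we must save the factor $\log Q$. We show that either it can be saved, or a single row drawn from $p$ encodes many fair coins.

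Call integers $(Q,\ell,w)$ *admissible* if

$$\ell\ge\max(\ell_0,\log^2Q),\qquad w\ge\ell^{34},\qquad\text{and either }v\le w\text{ or }n\le\ell^w,$$

where $\ell_0$ is a sufficiently large absolute constant. Then (1) holds. Also $v\le w\log\ell$, so $\kappa\le\ell w$. Fix admissible parameters, and let $\delta=\ell^{-3}$ and $m=\ell^{32}$.

**Definition 11** *A row $h$ of scale $k$ is **common** if $p\{h':\operatorname{dist}(h,h')\le\delta/2\}\ge2^{-w}$. The scale is **plain** if the common rows have $p$-probability at least $\frac12$, and **rich** otherwise.*

**Lemma 12** *If the scale is plain and $p'$ is $p$ conditioned on the common rows, then $W(p')\ge c_1q/w$ for an absolute constant $c_1>0$.*

**Proof** Let $H$ be the set of common rows and $q'=\mathbb E[N_H]\ge q/2$. Take a maximal $\mathcal N\subseteq H$ with pairwise distances above $\delta$. Its balls of radius $\delta/2$ are disjoint, so $|\mathcal N|\le2^w$. Lemma 9 applies with $\lambda=\ell^2w$ and $y=O(w)$.

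For every $z\ge0$,

$$z^{3/2}\le z+\min(z,\ell^2)^2+z^2/\ell.$$

Substitute $z=g_H/w$, integrate, and take expectations. Each term on the right is $O(q'/w)$: the first directly, the second by Lemma 9, and the third by Corollary 10.

The function $u=q'f_{p'}/w$ equals $\mathbb E[g_H/w]$ on $Z$ and is below 1 elsewhere. By Jensen's inequality, $\int u^{3/2}d\nu=O(q'/w)$. This says that $W(p')=\Omega(q'/w)$. ■

For a rich scale we use the following *experiment*. Draw $h\sim p$ and build a record of $m$ entries. At step $i$, draw $h_i$ afresh from the conditional distribution of $h$ given the first $i-1$ entries. If $\operatorname{dist}(h,h_i)\le\delta/2$, the entry is blank. Otherwise draw $x_i$ from $\pi$ conditioned on $\Delta(h,h_i)\cap Z$, and enter $(x_i,h(x_i))$.

**Lemma 13** *At a rich scale, each $h_i$ has distribution $p$, and each entry is nonblank with probability at least $\frac14$. The label of a nonblank entry is a fair coin given its column and the earlier entries.*

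**Proof** Given the earlier entries, $h$ and $h_i$ are independent and identically distributed. Exchanging them preserves the distribution of $x_i$ and flips its label. This proves the first and last claims.

Give weight 1 to a blank and weight $2\nu(x)/\delta$ to an entry with column $x\in Z$. For a record $\omega$ of length $i-1$, let $\gamma(\omega)$ be the product of its weights. Then $\mathbb P[\omega\mid h]\le\gamma(\omega)$, and

$$\sum_\omega\gamma(\omega)\le B:=(5Q/\delta)^m\le2^{\ell^{33}}\le2^{w-6}.$$

The records with $\mathbb P[\omega]<\gamma(\omega)/(8B)$ have total probability at most $\frac18$. Given any other record, the distribution of $h_i$ is at most $8Bp$ pointwise. So the probability that $h$ is not common and entry $i$ is blank is at most $\frac18+8B2^{-w}\le\frac14$. The row $h$ is not common with probability more than $\frac12$, and the result follows. ■

## 5. A random walk on the rows

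Now fix a stopped consistent learner for every target $t$, and let $q_k(t)$ be its expected number of queries of scale $k$. Only finitely many scales occur.

**Definition 14** *A **move** of scale $k$ from $t$, based on a distribution $p$ on the rows of that scale, produces a new row $t'$, some labeled columns, and a set $U$ of **touched** columns.*

- *A **simple move** draws $h\sim p$, sets $U=\Delta(h,t)$, and draws $x$ from $\pi$ conditioned on $U$. It chooses $t'\in\{t,h\}$ by a fair coin and produces $(x,t'(x))$.*
- *A **rich move** runs the experiment, sets $t'=h$, and produces the nonblank entries. It sets $U=\Delta(h,t)\cup\Delta(h_I,t)$ for an independent uniform index $I\le m$.*

In both cases $\Delta(t,t')\subseteq U$, $\pi(U)\le2\rho_k$, and $\mathbb P[x\in U]\le2f_p(x)$.

Suppose each pair $(t,k)$ with $q_k(t)>0$ is assigned a move and a positive weight $W_k(t)$, at most the width of the move's distribution. Rich moves are allowed only at rich scales. All other pairs have weight zero.

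**Lemma 15** *There is a distribution $\mu$ on rows with the following property. Let $T_s$ and $T_r$ be the expected total weights of the simple and the rich moves at $t\sim\mu$. Then $T_s=O(d)$ and, if rich moves are used, $T_r=O(d/\ell)$.*

**Proof** We may assume that every row has positive total weight, since otherwise $\mu$ can be concentrated on a row of weight zero.

*Choosing the rates.* For any $\mu$, define

$$\bar W_k=\sum_t\mu(t)W_k(t),\qquad T=\sum_k\bar W_k,\qquad R_k=\rho_k\sum_j2^{-|k-j|/2}\,\bar W_j.$$

Then $T=T_s+T_r$, and

$$\rho_k\bar W_k\le R_k,\qquad 0<R_{k+1}\le R_k/\sqrt2,\qquad\sum_kR_k/\rho_k\le6T.\tag{3}$$

Consider the continuous-time Markov chain that, at row $t$, performs the move of scale $k$ at rate $W_k(t)R_k^{-5/6}$. Its generator $G(\mu)$ is continuous in $\mu$. For small $\epsilon>0$, the map $\mu\mapsto\mu+\epsilon\mu G(\mu)$ sends the simplex to itself. By Brouwer's theorem it has a fixed point, which is stationary for its own chain. Fix this $\mu$, run the stationary chain up to time 0, and let $o$ be the final row.

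*Bounding erasure.* For $\eta>0$, call a move of scale $k$ *recent* if it occurs after time $-\eta R_k^{5/6}$. The expected number of these is $\eta\bar W_k$. Likewise, the expected numbers of recent simple and rich moves are $\eta T_s$ and $\eta T_r$. For each move, let $U^*\subseteq U$ be the columns touched again by time 0. We claim that

$$\mathbb E\sum_k\ \sum_{\text{recent moves of scale }k}\frac{\pi(U^*)}{\rho_k}\le c\,\eta^{7/6}\,T.\tag{4}$$

Fix $k$ and let $z=2\eta R_k$. Let $S_\tau$ be the set of columns whose last touch before time $\tau$ was by a recent move of scale $k$. Then $\mathbb E[\pi(S_\tau)]\le z$. Charge each column of $U^*$ to the next move that touches it. This shows that the sum of $\pi(U^*)$ over recent moves of scale $k$ equals the sum of $\pi(U\cap S_\tau)$ over all moves, where $\tau$ is the time of the move.

Let $u_j=W_j(t)f_p$, where $t$ is the row at time $\tau$ and $p$ is the distribution of its move of scale $j$. Since weights are at most widths, both $\int u_j\,d\pi$ and $\int u_j^{3/2}d\pi$ are at most $\rho_jW_j(t)$. By stationarity both have expectation at most $R_j$. Hölder's inequality, applied jointly to the expectation and the integral, gives

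$$\mathbb E\int_{S_\tau}u_j\,d\pi\le\min\big(R_j,\ z^{1/3}R_j^{2/3}\big).$$

Moves of scale $j$ touch $\pi$-mass of $S_\tau$ at rate at most $2R_j^{-5/6}\int_{S_\tau}u_j\,d\pi$. The expected sum for scale $k$ is therefore at most

$$2\eta R_k^{5/6}\,z^{1/6}\sum_j\min\big((R_j/z)^{1/6},(z/R_j)^{1/6}\big)\le c\,\eta^{7/6}R_k,$$

because the $R_j$ decrease geometrically. Dividing by $\rho_k$ and using (3) proves (4).

*Counting coins.* List in time order the labeled columns produced by recent simple moves. Each label is a fair coin given its column and the past. The row $o$ agrees with it unless its column lies in $U^*$. Given the rows visited and the sets touched, the column has distribution $\pi$ conditioned on $U$. It thus lies in $U^*$ with probability at most $2\pi(U^*)/\rho_k$. Lemma 4 and (4) give

$$\eta T_s\le40d+c\,\eta^{7/6}T.$$

Choosing a small constant $\eta$ yields

$$T_s\le cd+T/4.\tag{5}$$

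If there are no rich moves, this finishes the proof.

Otherwise, make a second list from the recent rich moves. By Lemma 13 its labels are fair coins, and its expected length is at least $m\eta T_r/4$. The expected number of entries of a move that disagree with $o$ is $m$ times the probability that entry $I$ does.

The future of the chain depends on the experiment only through $h$. So given $I$, $h$, $h_I$ and that future, the column of a nonblank entry $I$ has distribution $\pi$ conditioned on $\Delta(h,h_I)\cap Z$. This is a subset of $U$ of probability more than $\delta\rho_k/2$. The column therefore lies in $U^*$ with probability at most $2\ell^3\pi(U^*)/\rho_k$. Lemma 4 and (4) give

$$m\eta T_r/4\le40d+cm\ell^3\eta^{7/6}T.$$

The chain does not depend on $\eta$, so we may now take $\eta=\ell^{-30}$. Since $m=\ell^{32}$,

$$T_r\le c(d+T)/\ell^2.\tag{6}$$

For $\ell_0$ large, adding (5) and (6) gives $T=O(d)$. Substituting in (6) completes the proof. ■

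**Theorem 16** *For every concept space and every example distribution,*

$$L_{\min}\le c\,d\cdot\min\Big\{v\log2d,\ \ v+\log^{68}2d,\ \ \frac{\log n}{\log\log2n}\Big\}.$$

**Proof** First assign every pair $(t,k)$ the simple move based on $p$, with weight $q_k(t)/\kappa$, as Corollary 10 permits. By Lemma 15, some $t$ has $\sum_kq_k(t)=O(d\kappa)$. The learners were arbitrary, so

$$\min_tL_Q(t)\le cdv\log Q.\tag{7}$$

Next let $(Q,\ell,w)$ be admissible. At a plain scale use the simple move based on $p'$, with weight $c_1q_k(t)/w$, as Lemma 12 permits. At a rich scale use the rich move, with weight $q_k(t)/(\ell w)$, as Corollary 10 permits. The $\mu$-average of $\sum_kq_k(t)$ is then $wT_s/c_1+\ell wT_r$. By Lemma 15,

$$\min_tL_Q(t)\le cdw.\tag{8}$$

For the first two bounds take $Q=c_2d^3$, with $c_2$ a sufficiently large integer constant. Use (7), and use (8) with $\ell=\lceil\log^2Q\rceil$ and $w=\max(v,\ell^{34})$.

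For the third bound we may assume that $n$ is large, since $L(t)<n$. Use (8) with

$$Q=\lceil\log^3n\rceil,\qquad\ell=\lfloor(\log n)^{1/35}\rfloor,\qquad w=\lceil\log n/\log\ell\rceil.$$

Both triples are admissible. In each case the right side of (7) or (8) is at most $Q/2$, so Lemma 2 applies. ■

**Corollary 17** *The three bounds in the table of Section 1 hold.*

**Proof** The upper bounds follow from Theorem 16 and $v\le d\le\log n$. For the lower bound in terms of $n$, use Theorem 7 with $K=r=\Theta(\log n/\log\log n)$ and $J=\lceil\log r\rceil$. For the others, with $d$ large, take $J=1$, $K=\lfloor d/128\rfloor$ and $r=\lfloor v/8\rfloor$, setting $v=d$ when the VC-dimension is unrestricted. ■

## 6. Enumeration and online prediction

Identification by enumeration (Gold, 1967) lists the rows once and always proposes the first consistent one. Removing easy targets one at a time, as in recursive teaching, gives a good list.

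**Corollary 18** *For every concept space and distribution there is an order of the rows for which enumeration satisfies the bound of Theorem 16 on every target. In particular, it uses an expected $O(d^2)$ queries, however large $n$ is.*

**Proof** Put last a row minimizing $L$, delete it, and order the remaining space recursively. On target $t$, enumeration never passes $t$. It is therefore a consistent learner for the space consisting of $t$ and its predecessors, in which $t$ minimizes $L$. Deleting rows does not increase $n$, $d$ or $v$. ■

Easy targets also exist in the prediction model of Haussler et al. (1994).

**Corollary 19** *Label an infinite iid sequence from $\pi$ by a row $t$ minimizing $L$. Every algorithm that always predicts with a row consistent with the examples seen makes at most an expected $L_{\min}$ mistakes in total.*

**Proof** We simulate the algorithm by a consistent learner tailored to $t$. When the algorithm holds $h$, with probability $\pi(\Delta(h,t))$ we query $h$ and feed it the counterexample. Otherwise we feed it a column drawn from $\pi$ conditioned on lying outside $\Delta(h,t)$. The simulated examples are iid from $\pi$, and the mistakes are exactly the counterexamples. ■

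## 7. Discussion

With random counterexamples, consistency alone always suffices for some target. We have determined the worst-case cost of that target up to a constant factor, both in terms of the number of rows and in terms of the Littlestone dimension. The proof does not give an efficient way to find the target. The slow learners of Theorem 7 depend on the target, so that theorem makes no claim about fixed orders.

For small VC-dimension a gap remains between $\Omega(dv)$ and $O(dv\log d)$. We conjecture that $L_{\min}=O(dv)$ always holds.
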